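\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Dt}{\mathsf{D}_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Strict Equilibria without Convexity in Separable First-Order Mean Field Problems with Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
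\maketitle

\begin{abstract}
Non-convex deterministic mean field games are usually solved in relaxed controls, and ordinary controls are recovered under a convexity condition. We prove that a local congestion cost, such as $\kappa m^\theta$ with any $\kappa,\theta>0$, makes this condition unnecessary for separable problems on the torus, in every dimension. Separable means that the non-convex control enters the dynamics and the cost independently of the state and of the population. The control set is compact, or the cost grows at least quadratically in the velocity. Equilibria in ordinary controls then exist, and every relaxed equilibrium has the same flow of distributions and the same cost as one of them. Agents at the same position may use different controls. Smooth non-monotone nonlocal costs are allowed. So is a mean field drift, if the control set is compact and the agents also have an unconstrained control with quadratic cost. For drifts that do not depend on the population, we also solve the mean field type control problem in ordinary controls. A smooth example with three controls on the two-dimensional torus shows that separability cannot be dropped.
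\end{abstract}

\section{Introduction}

This work is motivated by crowds whose members choose from a non-convex set of options: walkers or swimmers with a fixed speed, vehicles with finitely many modes, agents with a multi-well cost of motion. In a first-order mean field model each agent solves
\begin{equation}\label{general}
\min_u\int_0^T L(\gamma(t),u(t),m(t))\,dt\quad\text{subject to}\quad\dot\gamma(t)=f(\gamma(t),u(t),m(t)),
\end{equation}
where $m(t)$ is the distribution of the agents. Without convexity there may be no solution. On the circle, take $\dot\gamma=u\in\{-1,1\}$ and the running cost $1-\cos2\pi\gamma$. An agent who reaches the origin wants to stop there, and can only imitate rest by switching infinitely fast. The classical remedy \cite{You} is to replace $u(t)$ by a probability measure $\mu_t$ on the control set, called a relaxed control.

Mendico, Wang and Xu \cite{MWX} develop this approach for \eqref{general}, with couplings that are continuous for the Wasserstein distance. They obtain relaxed equilibria without convexity, and return to ordinary, or \emph{strict}, controls under a convexity condition of Filippov--Roxin type. The same condition is used for stochastic games in \cite{Lac,CDL}. When it fails, the deterministic theory gives only limits of strict motions \cite{BF} and superpositions of generalized curves \cite{Ber}. The example above shows that nothing more holds in that generality. For first-order games with local coupling, the theory in \cite{CG,BCS,GU} assumes a Hamiltonian that is differentiable in the momentum, which excludes chattering from the outset.

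We show that in separable problems convexity can be replaced by congestion. If the cost $\kappa\,m(t,\gamma(t))^\theta$ is added to the example, then a strict equilibrium exists for every bounded initial density, however small $\kappa>0$ is. Mixing does not disappear: at a given place and time, some agents may go left and others right. But the population can carry out the whole mixture, so that no individual has to chatter. We know of no earlier existence theorem for strict equilibria of deterministic games that allows an arbitrary non-convex control cost.

\subsection*{Purification method}

Give each agent a Gaussian label $r\in\R^d$, and reward the velocity $\xi$ by a small amount $\eps\,r\cdot\xi$. If $H$ is the Hamiltonian and $p$ the momentum, the agents with label $r$ choose the velocity $DH(p+\eps r)$. To keep the labels Gaussian at every point, agents must sometimes change label. The proof has three steps.

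The main step bounds the rate of these changes uniformly in $\eps$, on sets where the density stays away from $0$ and $\infty$. For every label, $p\mapsto DH(p+\eps r)$ is monotone. Hence the divergences of all the labelled velocity fields are controlled by one quantity, $\tr((Dv)^2)$, where $v$ is the mean velocity. Congestion bounds this quantity, with a constant that does not involve the second derivatives of $H$. Next, the limit $\eps\to0$ selects a solution that maximizes the correlation between label and velocity. By Brenier's theorem, each label then uses a single ordinary control at each point. Finally, we follow each label for as long as it lasts, and glue the resulting arcs into trajectories.

Several ingredients are borrowed. Random perturbation of payoffs is Harsanyi's device for purifying mixed strategies \cite{Har}. Selection by a secondary variational problem is familiar from optimal transport \cite{AP}. The identity \eqref{bochner} is the displacement convexity computation of McCann \cite{McC}, carried out for smooth solutions of mean field games by Gomes and Seneci \cite{GS}; see also \cite{LS}. Difference quotient estimates for these games appear in \cite{GM}, and a related low-order regularization in \cite{GU}. The decomposition into arcs is a case of Smirnov's theorem \cite{Smi}, which we derive by enlarging the phase space, in the spirit of \cite{ARS}.

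\subsection{Assumptions}

Fix $T>0$, put $Q=(0,T)\times\T^d$, and let $U$ be a non-empty closed subset of a Euclidean space. We consider two models:
\begin{align*}
\text{(A)}\qquad&\dot\gamma=f(u),&&u\in U,&&\text{control cost } L(u);\\
\text{(B)}\qquad&\dot\gamma=b(\gamma,m(t))+f(u)+a,&&u\in U,\ a\in\R^d,&&\text{control cost } L(u)+\tfrac12|a|^2.
\end{align*}
In both, the agent also pays $F(\gamma(t),m(t))+g(m(t,\gamma(t)))$ per unit time, and $\Psi(\gamma(T),m(T))$ at the end. Here $m(t,\cdot)$ is the density of $m(t)$. We assume the following.

\begin{enumerate}
\item[\bf(L)] The maps $f:U\to\R^d$ and $L:U\to[0,\infty)$ are continuous, the sublevel sets of $L$ are compact, and $|f|^2\le C(1+L)$. In model (B) the set $U$ is compact.
\item[\bf(F)] The maps $F$, $D_xF$, $b$, $D_xb$ are Lipschitz on $\T^d\times\PP(\T^d)$, where $\PP(\T^d)$ carries the distance $d_1$. The maps $\Psi$ and $D_x\Psi$ are continuous.
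\item[\bf(G)] The function $g$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $g(0)=0$. The function $sg'(s)$ is positive and nondecreasing, and $g'(2s)\le Cg'(s)$.
\end{enumerate}

Assumption (L) holds for all continuous $f$ and $L\ge0$ on a compact set, such as a finite set or a sphere. In model (A) it also holds for $f(u)=u$ and $L(u)=(|u|^2-1)^2$ on $\R^d$. Assumption (G) holds for $\kappa s^\theta$ and $\kappa\log(1+s)$, with any $\kappa,\theta>0$. No monotonicity is required of $F$, $b$ or $\Psi$. We put $G(s)=\int_0^sg$.

To treat the models together, let $W=\{0\}$ and $b=0$ in (A), and $W=\R^d$ in (B). With $w=b+a$, both become
\[
\dot\gamma=f(u)+w,\qquad w\in W,\qquad\text{control cost } L(u)+\tfrac12|w-b(\gamma,m(t))|^2.
\]

\subsection{Main results}

Let $\PP_U$ be the set of relaxed controls $\mu=dt\otimes\mu_t$ with $\mu_t\in\PP(U)$. A pair $(\gamma,\mu)\in H^1([0,T];\T^d)\times\PP_U$ is \emph{admissible} if $\int L\,d\mu<\infty$ and
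\[
w(t):=\dot\gamma(t)-\int_Uf\,d\mu_t\in W\quad\text{for a.e. }t.
\]
A \emph{plan} is a probability measure $P$ on admissible pairs. Its flow is $m^P(t)=e_t\sharp\pi_1\sharp P$. Given $m_0\in\PP(\T^d)$, let $\PP(m_0)$ be the set of plans such that $m^P(0)=m_0$, $m^P(t)$ has a density for a.e.\ $t$, and
\[
\int\Big(\int L\,d\mu+\int_0^T|w|^2dt\Big)dP+\int_QG(m^P)<\infty.
\]
\textbf{We always assume that $\PP(m_0)$ is non-empty.} This is so when $m_0$ has a density with $\int G(m_0)<\infty$, since all agents may use the same constant control.

For a flow $m$ and a plan $P$, define
\begin{multline*}
J(m,P)=\int\Big[\int L\,d\mu+\int_0^T\Big(\tfrac12|w-b(\gamma,m(t))|^2+F(\gamma,m(t))+g(m(t,\gamma))\Big)dt\\
+\Psi(\gamma(T),m(T))\Big]P(d\gamma,d\mu).
\end{multline*}

\begin{definition}
A plan $P\in\PP(m_0)$ is a {\bf relaxed equilibrium} if $J(m^P,P)\le J(m^P,P')$ for all $P'\in\PP(m_0)$. A plan is {\bf strict} if $P$-almost every $\mu$ has the form $dt\otimes\delta_{u(t)}$. A {\bf strict equilibrium} is a relaxed equilibrium that is strict.
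\end{definition}

Deviations are made by plans in $\PP(m_0)$ because $g(m)$ is defined only almost everywhere. Our first result removes the convexity condition.

\begin{theorem}\label{thm:game}
Assume (L), (F), (G) and $\PP(m_0)\ne\emptyset$. In both models (A) and (B), and in every dimension, the following hold.
\begin{enumerate}[(1)]
\item There exists a strict equilibrium.
\item For every relaxed equilibrium $P$ there is a strict equilibrium $P'$ such that $m^{P'}(t)=m^P(t)$ for all $t\in[0,T]$ and $J(m^P,P')=J(m^P,P)$.
\end{enumerate}
\end{theorem}

The second result concerns the central planner. We say that $F$ is a linear derivative of $\mathcal F:\PP(\T^d)\to\R$ if
\[
\mathcal F(\nu')-\mathcal F(\nu)=\int_0^1\!\!\int F(x,\nu+s(\nu'-\nu))\,(\nu'-\nu)(dx)\,ds\qquad\text{for all }\nu,\nu'.
\]

\begin{theorem}\label{thm:control}
In the setting of Theorem \ref{thm:game}, suppose that $b$ does not depend on the measure, and that $F$ and $\Psi$ are linear derivatives of $\mathcal F$ and $\mathcal G$. Then the social cost
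\[
\mathcal C(P)=\int\Big[\int L\,d\mu+\frac12\int_0^T|w-b(\gamma)|^2dt\Big]dP+\int_QG(m^P)+\int_0^T\mathcal F(m^P(t))\,dt+\mathcal G(m^P(T))
\]
attains its minimum over $\PP(m_0)$ at a strict plan.
\end{theorem}

The example on the circle shows that congestion is needed. The third result shows that $L$ and $f$ cannot be allowed to depend freely on the state, however strong the congestion.

\begin{theorem}\label{thm:counter}
Let $g$ satisfy (G), let $m_0$ be the Lebesgue measure, let $F$, $\Psi$, $b$ vanish, and let $U=\{1,2,3\}$. In each of the following cases relaxed equilibria exist, none is strict, and the social cost has no strict minimizer.
\begin{enumerate}[(1)]
\item $d=2$, model (A) or (B), a suitable $f(u)$, and a suitable cost $L(x,u)\ge0$ of class $C^\infty$ in $x$.
\item $d=3$, model (A), $L=0$, and a suitable $f(x,u)$ of class $C^\infty$ in $x$.
\end{enumerate}
\end{theorem}

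\begin{remark}\em
Our notion of strictness is that of \cite{Lac}. Since $P$ is the law of a measurable map on $[0,1]$, a strict equilibrium assigns one ordinary open-loop control to each of a continuum of players. The definition in \cite{MWX} also requires the control to be determined by the initial position, and we do not prove this. Nor do our theorems contain those of \cite{MWX}, where $f$ and $L$ depend on all variables and there is no local coupling.
\end{remark}

\begin{remark}\em
A strict \emph{feedback} $u(t,x)$ need not exist. In model (A) take $d=1$, $U=\{-1,1\}$, $f(u)=u$, $L=\Psi=0$, $g(s)=s$ and $F=-m_0(x)$, where $m_0$ is a smooth, positive, non-constant density. By Lemma \ref{lem:eq}, equilibria minimize $\int_Q(m-m_0)^2$, so $m(t)=m_0$. The flux is then independent of $x$. Hence the mean velocity lies strictly between $-1$ and $1$ wherever $m_0>\min m_0$, and both controls are used at almost all such points.
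\end{remark}

\noindent{\bf Structure of this paper.} Section \ref{sec:label} introduces the labelled problem and selects its minimizers. Section \ref{sec:est} proves the bound on label changes. Theorems \ref{thm:game} and \ref{thm:control} are proved in Section \ref{sec:strict}, and Theorem \ref{thm:counter} in Section \ref{sec:counter}. Appendix \ref{app:not} fixes notation, Appendix \ref{app:meas} states the known results that we use, and Appendix \ref{app:glue} contains the gluing argument.

\section{Existence of selected minimizers}\label{sec:label}

In this section and the next, the nonlocal terms are frozen. We are given $\psi\in C^1(\T^d)$ and maps $V(t,x)$, $b(t,x)$, with $b=0$ in model (A), such that for some $\omega\in L^2(0,T)$
\begin{equation}\label{data}
\begin{gathered}
\sup_t\big(\|V(t)\|_{C^{1,1}}+\|b(t)\|_{C^{1,1}}\big)<\infty,\\
\|V(t)-V(s)\|_{C^1}+\|b(t)-b(s)\|_{C^1}\le\int_s^t\omega\qquad(s\le t).
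\end{gathered}
\end{equation}

Put $\ell(\xi)=\min\{L(u):f(u)=\xi\}$, with $\min\emptyset=+\infty$. By (L), $\ell$ is lower semicontinuous, and its convex envelope satisfies $\ell^{**}(\xi)\ge c|\xi|^2-C$.

Let $\rho$ be the standard Gaussian measure on $\R^d$. A \emph{labelled flow} is a triple $z=(m,\beta,w)$ of Borel maps $m:Q\to[0,\infty)$, $\beta:Q\times\R^d\to\R^d$ and $w:Q\to W$. We write
\[
\bar\beta=\int\beta\,\rho(dr),\qquad\|\beta\|_\rho^2=\int|\beta|^2\rho(dr),\qquad\hat v=\beta+w,\qquad v=\bar\beta+w.
\]
Thus $\hat v(t,x,r)$ is the velocity of label $r$, and $v(t,x)$ is the mean velocity. Define
\begin{align*}
\EE(z)&=\int_Q\Big[m\Big(\int\ell^{**}(\beta)\,d\rho+\tfrac12|w|^2-b\cdot w+V+v\cdot D\psi\Big)+G(m)\Big],\\
\SSS(z)&=\int_Qm\int r\cdot\beta\,\rho(dr).
\end{align*}
Let $\KK$ be the set of labelled flows for which $m$, $G(m)$, $m|w|^2$ and $m\int\ell^{**}(\beta)d\rho$ are integrable, and
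\[
\partial_tm+\dv(mv)=0,\qquad m(0)=m_0.
\]
We use the narrowly continuous representative of $m$. In the variables $(m,m\beta,mw)$, the set $\KK$ and the functional $\EE$ are convex. The set $\KK$ is non-empty by \eqref{jensen} below.

\subsection{Proof of compactness}

We shall approximate $g$ by the functions $g_n$ defined by
\[
g_n(0)=0,\qquad g_n'(s)=g'\big(\min\{\max\{s,1/n\},n\}\big).
\]
Put $G_n(s)=\int_0^sg_n$ and $\Pi_n(s)=sg_n(s)-G_n(s)$. Each $g_n'$ lies between two positive constants, and $g_n$ satisfies (G) with a constant independent of $n$. Moreover $g_n\to g$ locally uniformly on $[0,\infty)$, because $sg'(s)\log2\le g(2s)-g(s)\to0$ as $s\to0$. Since $g_n(s)\ge g'(1)\log s$ for $s\ge1$, the functions $G_n$ are uniformly superlinear. Finally,
\begin{equation}\label{pressure}
\Pi_n(s)\le s\Pi_n'(s)=s^2g_n'(s)\le C\min\{\Pi_n(s),G_n(s)\},
\end{equation}
with $C$ independent of $n$. Indeed, $\Pi_n(s)=\int_0^s\sigma g_n'(\sigma)d\sigma$ has a nondecreasing integrand, and both $\Pi_n(s)$ and $G_n(s)=\int_0^s(s-\sigma)g_n'(\sigma)d\sigma$ are at least $\int_{s/4}^{s/2}\sigma g_n'(\sigma)d\sigma$. The same argument applies to $g$ and gives $sg(s)\le CG(s)$.

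Let $\EE_n$ be obtained from $\EE$ by replacing $(V,b,D\psi)$ with continuous data that converge uniformly to them, and $G$ with $G_n$. The next lemma also holds, with the same proof, if $G$ is left unchanged. We have
\begin{equation}\label{coercive}
\EE_n(z)-|\SSS(z)|\ge c\int_Qm\big(\|\beta\|_\rho^2+|w|^2\big)+\int_QG_n(m)-C\int_Qm.
\end{equation}

\begin{lemma}\label{lem:compact}
Let $z_n$ be labelled flows such that $\int_Qm_n$ and $\EE_n(z_n)$ are bounded above, and
\begin{equation}\label{approxCE}
\int_Qm_n(\partial_t\zeta+v_n\cdot D\zeta)+\int\zeta(0)\,dm_0\to0\qquad\text{for all }\zeta\in C^1(\overline Q)\text{ with }\zeta(T)=0.
\end{equation}
Along a subsequence, $(m_n,m_n\beta_n,m_nw_n)\to(m,m\beta,mw)$ weakly in $L^1(dt\,dx\,d\rho)$ for some $z\in\KK$, and
\[
\SSS(z_n)\to\SSS(z),\qquad\EE(z)\le\liminf\EE_n(z_n).
\]
If in addition $\EE_n(z_n)\to\EE(z)$, then $m_n\to m$ in measure.
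\end{lemma}

\begin{proof}
By \eqref{coercive}, the densities $m_n$ are equi-integrable. By the Cauchy--Schwarz inequality, so are $m_n\beta_n$ and $m_nw_n$. This gives weak limits, and they satisfy the continuity equation. The labels $|r|>k$ contribute at most $C(\int_{|r|>k}|r|^2d\rho)^{1/2}$ to $\SSS(z_n)$, so $\SSS$ passes to the limit. The terms containing $V$, $b$, $D\psi$ converge. The terms containing $\ell^{**}$ and $|w|^2$ are convex and lower semicontinuous in $(m,m\beta,mw)$, and they force the limit fluxes to vanish where $m=0$.

For the last term, put $Q_k=\{m\le k\}$ and
\[
B_n=G_n(m_n)-G_n(m)-g_n(m)(m_n-m)\ge0.
\]
Since $g_n(m)\to g(m)$ uniformly on $Q_k$,
\[
\int_QG_n(m_n)\ge\int_{Q_k}G(m)+\int_{Q_k}B_n+o(1).
\]
Letting $k\to\infty$ gives lower semicontinuity. If $\EE_n(z_n)\to\EE(z)$, each term converges separately. Then for $j\le k$ we have $\limsup_n\int_{Q_j}B_n\le\int_{Q\setminus Q_k}G(m)$, and so $\int_{Q_j}B_n\to0$. For $\eta>0$ and large $n$, strict convexity of $G$ gives $B_n\ge c(j,\eta)>0$ on $Q_j\cap\{|m_n-m|\ge\eta\}$. Hence $m_n\to m$ in measure.
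\end{proof}

By the lemma, $\EE$ attains its minimum $\EE_*$ on $\KK$, and $\SSS$ attains its maximum $\SSS_*$ on the set of minimizers. We call a minimizer with $\SSS=\SSS_*$ a \emph{selected minimizer}. Since $G$ is strictly convex, all minimizers have the same density $m$.

\subsection{Proof that selected minimizers use ordinary controls}

\begin{lemma}\label{lem:contact}
If $z$ is a selected minimizer, then $\ell(\beta)=\ell^{**}(\beta)$ almost everywhere for the measure $m\,dt\,dx\,d\rho$.
\end{lemma}

\begin{proof}
When $\ell^{**}(\xi)<\infty$, choose a probability measure $\pi_\xi$ with barycenter $\xi$ and $\int\ell\,d\pi_\xi=\ell^{**}(\xi)$; see (M4) in Appendix \ref{app:meas}. For $m$-a.e.\ $(t,x)$, the measure $\varkappa_{t,x}=\int\pi_{\beta(t,x,r)}\rho(dr)$ has a finite second moment. Let $\beta'(t,x,\cdot)$ be the Brenier map from $\rho$ to $\varkappa_{t,x}$. By (M2) it depends continuously on $\varkappa_{t,x}$ as an element of $L^2(\rho)$, so $\beta'$ has a jointly Borel version. We have
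\[
\int\beta'd\rho=\bar\beta,\qquad\int\ell^{**}(\beta')\,d\rho\le\int\ell\,d\varkappa_{t,x}=\int\ell^{**}(\beta)\,d\rho.
\]
Thus $(m,\beta',w)$ is also a minimizer.

The measure $\rho(dr)\pi_{\beta(t,x,r)}(d\xi)$ couples $\rho$ with $\varkappa_{t,x}$, and the integral of $r\cdot\xi$ against it is $\int r\cdot\beta\,d\rho$. By (M2), this is at most $\int r\cdot\beta'd\rho$, with equality only if the coupling is induced by $\beta'$. Since $z$ is selected, equality holds for $m$-a.e.\ $(t,x)$. Hence $\pi_\beta$ is a Dirac mass almost everywhere. It must be $\delta_\beta$, and the claim follows.
\end{proof}

\section{Existence of minimizers with controlled label changes}\label{sec:est}

If no agent changed label, each field $m(1,\hat v(\cdot,r))$ would have zero divergence in $(t,x)$. We prove that the divergence is a measure after a truncation of the density.

\begin{proposition}\label{prop:flux}
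There is a selected minimizer $z$ with the following property. For every $h\in C_c^1((0,\infty))$ and every compact interval $I\subset(0,T)$, there is a constant $C_{h,I}$ such that
\begin{equation}\label{flux}
\Big|\int_Q\int h(m)\big(\partial_t\zeta+\hat v\cdot D\zeta\big)\,d\rho\Big|\le C_{h,I}\|\zeta\|_\infty
\end{equation}
for all $\zeta(t,x,r)$ of class $C^1$ with compact support in $I\times\T^d\times\R^d$.
\end{proposition}

\subsection{The regularized problem}

\begin{lemma}\label{lem:comp}
There are bounded labelled flows $z^k$ that solve the continuity equation with smooth initial probability densities $m_0^k$, such that
\[
d_1(m_0^k,m_0)\to0,\qquad\limsup\EE(z^k)\le\EE_*,\qquad\SSS(z^k)\to\SSS_*.
\]
\end{lemma}

\begin{proof}
Apply three averaging operations to the variables $(m,m\beta,mw)$ of a selected minimizer. First, convolve in $x$ with the heat kernel. Second, extend the result beyond $[0,T]$ by translating its end values at a constant velocity $\xi_0\in f(U)$, with $\beta=\xi_0$ and $w=0$, and mollify in $t$. Third, take the conditional expectation with respect to a finite partition of the label space.

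The continuity equation is preserved. The new density is smooth and positive, and the new fluxes are bounded. As the three operations are refined in this order, the variables converge in $L^1$ and the initial density converges narrowly to $m_0$. By Jensen's inequality, the terms of $\EE$ containing $\ell^{**}$, $|w|^2$ and $G$ do not increase, except for a vanishing contribution from the extension. The other terms and $\SSS$ converge as in Lemma \ref{lem:compact}.
\end{proof}

Let $V_n$, $b_n$ be smooth mollifications of $V$, $b$, extended constantly in time outside $[0,T]$. They converge uniformly and are bounded in $C^2(\T^d)$ uniformly in $t$ and $n$. Moreover
\[
\|\partial_tV_n(t)\|_{C^1}+\|\partial_tb_n(t)\|_{C^1}\le\omega_n(t),
\]
where each $\omega_n$ is bounded and $\|\omega_n\|_{L^2}\le C$. From now on, $\EE_n$ is built from $V_n$, $b_n$, $\psi$ and $G_n$.

The function $p\mapsto\sup_{|\xi|\le n}(p\cdot\xi-\ell^{**}(\xi))$ is finite and $n$-Lipschitz for large $n$. Let $H_n$ be its mollification with an even kernel of radius $n^{-2}$. Then $H_n$ is smooth and convex, has bounded first and second derivatives, and
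\begin{equation}\label{Hn}
H_n^*(\xi)\ge\ell^{**}(\xi)-1/n\quad\text{for all }\xi,\qquad H_n^*(\xi)\le\ell^{**}(\xi)\quad\text{for }|\xi|\le n.
\end{equation}
In model (B) we have $|DH_n|\le\max_U|f|$. Put
\[
\Theta_n=0\ \text{ in (A)},\qquad\Theta_n(q)=n^2\sum_{i=1}^d\log\cosh(q_i/n)\ \text{ in (B)}.
\]
Then $\Theta_n^*\ge\frac12|\cdot|^2$, and $\Theta_n^*\to\frac12|\cdot|^2$ locally uniformly on $W$. For $\eps\in(0,1)$ define
\[
\HH(t,x,p)=\int H_n(p+\eps r)\,\rho(dr)+\Theta_n(p+b_n(t,x))-V_n(t,x).
\]

Fix $k$, take $n\ge\|\beta^k\|_\infty$, and let $\delta\in(0,1)$. On $\{\phi\in H^1(Q):\phi(T)=-\psi\}$ consider
\[
\DD_\delta(\phi)=\int_Q\Big[G_n^*\big(\partial_t\phi+\HH(t,x,D\phi)\big)+\frac\delta2|\nabla\phi|^2\Big]+\int_{\T^d}\phi(0)\,m_0^k.
\]
Here $\nabla=(\partial_t,D)$ and $G_n^*(\alpha)=\sup_{s\ge0}(s\alpha-G_n(s))$. The function $G_n^*$ is convex and nondecreasing, with Lipschitz derivative $g_n^{-1}(\alpha^+)$. Hence $\DD_\delta$ is convex and coercive, and has a minimizer $\phi$. Set
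\begin{gather*}
p=D\phi,\qquad\alpha=\partial_t\phi+\HH(t,x,p),\qquad m=g_n^{-1}(\alpha^+),\\
\beta=DH_n(p+\eps r),\qquad w=D\Theta_n(p+b_n),\qquad z=(m,\beta,w).
\end{gather*}
Then $m\in L^2(Q)$, and $v=D_p\HH(t,x,p)$ is bounded. The Euler--Lagrange equation is
\begin{equation}\label{EL}
\int_Q\big[m(\partial_t\zeta+v\cdot D\zeta)+\delta\nabla\phi\cdot\nabla\zeta\big]+\int_{\T^d}\zeta(0)\,m_0^k=0
\end{equation}
for all $\zeta\in H^1(Q)$ with $\zeta(T)=0$.

Below, $\chi\in C_c^\infty(0,T)$ is a cutoff in time. Constants may depend on $\chi$ and on the data, but never on $\eps$, $k$ or $\delta$. They depend on $n$ only when written $C_n$ or $c_n$.

\begin{lemma}\label{lem:reg}
Fix $\eps$, $k$, $n$ and let $\delta\to0$.
\begin{enumerate}[(1)]
\item $\delta\|\nabla\phi\|_{L^2}^2\to0$, and $\int_{\T^d}m(t,x)\,dx\to1$ in $L^2(0,T)$.
\item $\limsup\,[\EE_n(z)-\eps\SSS(z)]\le\EE(z^k)-\eps\SSS(z^k)+o_n(1)$, where $o_n(1)\to0$ as $n\to\infty$ with $k$ fixed.
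\item $\phi\in H^2_{\rm loc}(Q)$, and $R:=\partial_tm+\dv(mv)$ tends to $0$ in $L^2_{\rm loc}(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take any admissible $\phi$. By Fenchel's inequality and \eqref{Hn},
\begin{align*}
G_n^*(\alpha)&\ge m^k\alpha-G_n(m^k),\\
\HH(t,x,p)&\ge p\cdot v^k+\int\big(\eps r\cdot\beta^k-\ell^{**}(\beta^k)\big)d\rho+b_n\cdot w^k-\Theta_n^*(w^k)-V_n.
\end{align*}
Integrate, and use the continuity equation for the bounded flow $z^k$. This gives
\begin{equation}\label{weakdual}
-\DD_0(\phi)-\int\psi\,m_0^k\le\EE(z^k)-\eps\SSS(z^k)+o_n(1),
\end{equation}
where the error does not depend on $\phi$. In particular $\inf\DD_0>-\infty$. Since $\min\DD_\delta\to\inf\DD_0$, the minimizers satisfy $\delta\|\nabla\phi\|_{L^2}^2\to0$. Taking $\zeta=\zeta(t)$ in \eqref{EL} gives $\int(m+\delta\partial_t\phi)\,dx=1$ for a.e.\ $t$. This proves (1).

(2) The equality cases of Fenchel's inequality give
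\begin{multline*}
m(\partial_t\phi+v\cdot p)=G_n(m)+G_n^*(\alpha)\\
+m\Big[\int\big(H_n^*(\beta)-\eps r\cdot\beta\big)d\rho+\Theta_n^*(w)-b_n\cdot w+V_n\Big].
\end{multline*}
Take $\zeta=\phi+\psi$ in \eqref{EL}. By (1) and the lower bounds on $H_n^*$ and $\Theta_n^*$,
\[
\limsup_{\delta\to0}\Big[\EE_n(z)-\eps\SSS(z)+\DD_0(\phi)+\int\psi\,m_0^k\Big]\le\frac Tn.
\]
Now apply \eqref{weakdual}.

(3) Let a superscript $\tau$ denote translation by $\tau$ in one of the $d+1$ coordinate directions, and let $\partial^\tau$ be the corresponding difference quotient. Put $Z=m(1,v)$ and $q=p+b_n$. Since $0\le D^2\Theta_n\le\mathrm{Id}$,
\[
w\cdot(q^\tau-q)+\tfrac12|w^\tau-w|^2\le\Theta_n(q^\tau)-\Theta_n(q)\le w^\tau\cdot(q^\tau-q).
\]
Together with the convexity of $H_n$, this yields
\begin{align*}
\partial^\tau Z\cdot\partial^\tau\nabla\phi&\ge\partial^\tau m\,\big(\partial^\tau\alpha+\partial^\tau V_n-w^\tau\cdot\partial^\tau b_n\big)+\frac m2|\partial^\tau w|^2-m\,\partial^\tau w\cdot\partial^\tau b_n\\
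&\ge c_n|\partial^\tau m|^2-C_n(1+m).
\end{align*}
The last step uses that $m$ is a nondecreasing Lipschitz function of $\alpha$. Testing \eqref{EL} with $\partial^{-\tau}(\chi^2\partial^\tau\phi)$, we obtain
\begin{multline*}
\int\chi^2\big(c_n|\partial^\tau m|^2+\delta|\partial^\tau\nabla\phi|^2\big)\\
\le C_n\int(1+m)+2\int|\chi\chi'|\,|\partial^\tau\phi|\big(|\partial^\tau m|+\delta|\partial^\tau\nabla\phi|\big).
\end{multline*}
By Young's inequality, $\phi\in H^2_{\rm loc}$ and
\[
\delta\int\chi^2|\nabla^2\phi|^2\le C_n\Big(1+\int m+\|\nabla\phi\|_{L^2}^2\Big).
\]
Equation \eqref{EL} says that $R=-\delta\Delta_{t,x}\phi$. Multiplying the last estimate by $\delta$ and using (1) gives $\|\chi R\|_{L^2}\to0$.
\end{proof}

\subsection{Proof of the second-order estimate}

By Lemma \ref{lem:reg}, the functions $p$, $\alpha$, $m$, $\bar\beta$, $w$ belong to $H^1_{\rm loc}(Q)$. Write $\Dt=\partial_t+v\cdot D$, so that
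\begin{equation}\label{Dtm}
\Dt m=R-m\dv v.
\end{equation}
Introduce the matrices
\[
S=D^2\phi,\quad A_r=D^2H_n(p+\eps r),\quad A=\int A_r\,d\rho,\quad N=D^2\Theta_n(p+b_n),\quad B=Db_n,
\]
and $M=A+N$. The matrix $S$ is symmetric, $A_r\ge0$, and $N$ is diagonal with entries in $[0,1]$. In model (A) we have $N=B=0$. Put $y=\Dt p$ and $E=B^Tw-DV_n$. The chain rule gives
\begin{equation}\label{chain}
\begin{gathered}
D\bar\beta=AS,\qquad Dw=N(S+B),\qquad D\alpha=y+E,\\
\Dt\bar\beta=Ay,\qquad\Dt w=N(y+\Dt b_n).
\end{gathered}
\end{equation}
Finally, set
\[
X=|M^{1/2}SM^{1/2}|,\qquad Y=(y\cdot My)^{1/2},\qquad K=1+\omega_n+\|\beta\|_\rho+|w|,
\]
and $\Pi=\Pi_n(m)=G_n^*(\alpha)$. Since $0\le A,N\le M$, we have
\begin{equation}\label{basic}
\begin{gathered}
|A^{1/2}SA^{1/2}|\le X,\qquad|N^{1/2}SN^{1/2}|\le X,\qquad|\dv v|+|\dv w|\le C(1+X),\\
|Ny|\le Y,\qquad|E|+|\Dt b_n|\le CK,\qquad|\Dt w|\le Y+CK.
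\end{gathered}
\end{equation}

\begin{lemma}\label{lem:second}
We have
\[
\int_Q\chi^2\big(\Pi X^2+mY^2\big)\le C\int_Q\big(G_n(m)+mK^2\big)+C_n\big(\|\chi R\|_{L^2}+\|\chi R\|_{L^2}^2\big).
\]
\end{lemma}

\begin{proof}
Put $\Pi^j=\min\{\Pi,j\}$ and $\one_j=\one_{\{\Pi<j\}}$. Then $\Pi^j\in H^1_{\rm loc}\cap L^\infty$ and $D\Pi^j=\one_j\,m(y+E)$. For smooth fields, $\dv\Dt v=\Dt\dv v+\tr((Dv)^2)$. Multiplying by $\chi^2\Pi^j$ and integrating by parts gives
\begin{multline}\label{bochner}
\int\chi^2\Big[\Pi^j\tr((Dv)^2)+D\Pi^j\cdot\Dt v-\big(\Dt\Pi^j+\Pi^j\dv v\big)\dv v\Big]\\
=2\int\chi\chi'\,\Pi^j\dv v.
\end{multline}
Each term is a product of bounded factors and at most two first derivatives. By mollification, \eqref{bochner} therefore holds for our $\Pi^j,v\in H^1_{\rm loc}\cap L^\infty$. We bound the three terms on the left from below.

\emph{First term.} Since $Dv=MS+NB$,
\begin{align*}
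\tr((Dv)^2)&=X^2+2\tr(NB\,D\bar\beta)+2\tr(B\,NSN)+\tr((NB)^2)\\
&\ge X^2+2\tr(NB\,D\bar\beta)-C(1+X).
\end{align*}
The term $\tr(NB\,D\bar\beta)$ occurs only in model (B), where $|\bar\beta|\le C$. Integration by parts gives
\[
\int\chi^2\Pi^j\tr(NB\,D\bar\beta)=-\int\chi^2\Big[D\Pi^j\cdot NB\bar\beta+\Pi^j\sum_{i,l}\partial_i(N_{ii}B_{il})\bar\beta_l\Big].
\]
Here $N_{ii}=\cosh^{-2}(q_i/n)$ with $q=p+b_n$, so $|\partial_iN_{ii}|\le2N_{ii}|S_{ii}+B_{ii}|\le C(1+X)$. Also $|D\Pi^j\cdot NB\bar\beta|\le C\one_jm(Y+K)$. Therefore
\[
\int\chi^2\Pi^j\tr((Dv)^2)\ge\int\chi^2\Big[\Pi^jX^2-C\Pi^j(1+X)-C\one_jm(Y+K)\Big].
\]

\emph{Second term.} By \eqref{chain} and \eqref{basic},
\begin{align*}
D\Pi^j\cdot\Dt v&=\one_jm\big(Y^2+y\cdot N\Dt b_n+E\cdot\Dt w+E\cdot\Dt\bar\beta\big)\\
&\ge\one_jm\big(Y^2-CK(Y+K)+E\cdot\Dt\bar\beta\big).
\end{align*}

\emph{Third term.} On $\{\Pi<j\}$, equation \eqref{Dtm} shows that the integrand, with its sign, is
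\[
\big(m\Pi_n'(m)-\Pi\big)(\dv v)^2-\Pi_n'(m)R\dv v.
\]
By \eqref{pressure}, the first summand is nonnegative and $\Pi_n'(m)^2\le C_n\Pi$. So the integrand is at least $-C_n(\Pi^j)^{1/2}|R|(1+X)$. On $\{\Pi\ge j\}$ it is at least $-\Pi(\dv v)^2\ge-C_n(m\dv v)^2$. Since $m\dv v=R-\Dt m\in L^2_{\rm loc}$, the contribution of this set vanishes as $j\to\infty$.

Insert these bounds in \eqref{bochner}, use Young's inequality, and let $j\to\infty$. The function $mE\cdot\Dt\bar\beta$ is locally integrable, so monotone and dominated convergence give
\begin{equation}\label{almost}
\frac12\int\chi^2\big(\Pi X^2+mY^2\big)\le C\int\big(\Pi+mK^2\big)+C_n\int\chi^2R^2-\int\chi^2mE\cdot\Dt\bar\beta.
\end{equation}
In particular, the left side is finite.

The last integrand contains the matrix $A$, on which we have no uniform bound, so we integrate by parts along the flow. Testing $\partial_tm+\dv(mv)=R$ with $\chi^2E\cdot\bar\beta\in H^1$ gives
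\[
-\int\chi^2mE\cdot\Dt\bar\beta=\int m\,\bar\beta\cdot\Dt(\chi^2E)+\int\chi^2R\,E\cdot\bar\beta.
\]
In model (A) we have $E=-DV_n$, so $|E|+|\Dt E|\le CK$, while $|\bar\beta|\le K$. In model (B) we have $|\bar\beta|\le C$ and $|\Dt E|\le C(Y+K^2)$. In both cases the right side is at most
\[
\frac14\int\chi^2mY^2+C\int mK^2+C_n\|\chi R\|_{L^2}.
\]
We conclude by \eqref{almost} and the bound $\Pi\le CG_n(m)$ from \eqref{pressure}.
\end{proof}

The next lemma passes from the mean velocity to the individual labels.

\begin{lemma}\label{lem:labels}
Let $h\in C_c^1((0,\infty))$, and let $n$ be so large that $h$ is supported in $[1/n,n]$. Almost everywhere in $Q$,
\[
\int\big|\partial_th(m)+\dv\big(h(m)\hat v\big)\big|\,\rho(dr)\le C_h\big(|R|+\Pi X^2+mY^2+mK^2\big).
\]
\end{lemma}

\begin{proof}
By \eqref{Dtm},
\begin{multline*}
\partial_th(m)+\dv(h(m)\hat v)=h'(m)(R-m\dv v)+h(m)\dv w\\
+h(m)\tr(A_rS)+h'(m)\,Dm\cdot(\beta-\bar\beta).
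\end{multline*}
We may assume that $m$ lies in the support of $h$. There $m$, $\Pi$ and $g_n'(m)=g'(m)$ are bounded above and below by positive constants independent of $n$. The first two terms are controlled by \eqref{basic}.

For the third term we claim that
\begin{equation}\label{matrix}
\int|\tr(A_rS)|\,\rho(dr)\le\sqrt d\,|A^{1/2}SA^{1/2}|.
\end{equation}
After adding a small multiple of the identity to every $A_r$, we may assume that $A$ is invertible. The matrices $\tilde A_r=A^{-1/2}A_rA^{-1/2}$ are nonnegative and have mean $\mathrm{Id}$. Let $\lambda_i$ and $\mathbf e_i$ be the eigenvalues and orthonormal eigenvectors of $A^{1/2}SA^{1/2}$. Then $\tr(A_rS)=\sum_i\lambda_i\,\mathbf e_i\cdot\tilde A_r\mathbf e_i$. So the left side of \eqref{matrix} is at most $\sum_i|\lambda_i|$, which proves the claim.

For the fourth term we use $Dm=(y+E)/g'(m)$. Clearly $\int|E\cdot(\beta-\bar\beta)|\,d\rho\le CK^2$. Since $D_r\beta=\eps A_r$, Gaussian integration by parts gives $\eps\tr A=\int r\cdot\beta\,d\rho\le\sqrt d\,K$. The Gaussian Poincar\'e inequality (M3) and the bound $|A_ry|^2\le(\tr A_r)(y\cdot A_ry)$ then give
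\[
\int|y\cdot(\beta-\bar\beta)|\,d\rho\le C\eps\int|A_ry|\,d\rho\le C\eps(\tr A)^{1/2}Y\le CK^{1/2}Y.
\]
The four terms together are at most $C_h(|R|+X+K^2+K^{1/2}Y)$. Since $K\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flux}]
Fix $\eps$. Let $k=k(n)\to\infty$ so slowly that $n\ge\|\beta^k\|_\infty$ and the error $o_n(1)$ in Lemma \ref{lem:reg} tends to zero. Then choose $\delta=\delta(n)$ so small that:
\begin{itemize}
\item the inequality in Lemma \ref{lem:reg}(2) holds for this $\delta$ up to $1/n$;
\item $\delta\|\nabla\phi\|_{L^2}\le1/n$ and $\int_Qm(1+\omega_n^2)\le C$;
\item the $L^2$ norm of $R$ on $[1/n,T-1/n]\times\T^d$ is so small that, for each fixed $\chi$, the terms containing $R$ in Lemma \ref{lem:second} tend to zero.
\end{itemize}
The resulting flows $z_n^\eps$ satisfy \eqref{approxCE}, by \eqref{EL}, and
\[
\limsup_n\big[\EE_n(z_n^\eps)-\eps\SSS(z_n^\eps)\big]\le\EE_*-\eps\SSS_*.
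\]
By \eqref{coercive}, for large $n$ the quantities $|\SSS(z_n^\eps)|$ and $\int(G_n(m)+mK^2)$ are bounded by a constant independent of $\eps$. Lemma \ref{lem:compact} gives $\liminf_n\EE_n(z_n^\eps)\ge\EE_*$.

We can therefore choose $n=n(\eps)\ge1/\eps$ so that these bounds hold, $d_1(m_0^k,m_0)\le\eps$, and $z_\eps=z_n^\eps$ satisfies
\[
\EE_*-\eps^2\le\EE_n(z_\eps)\le\EE_*+\eps\big(\SSS(z_\eps)-\SSS_*\big)+\eps^2.
\]
Hence $\SSS(z_\eps)\ge\SSS_*-2\eps$, and $\EE_n(z_\eps)\to\EE_*$ as $\eps\to0$. By Lemma \ref{lem:compact}, a subsequence converges to a selected minimizer $z$, and $m_\eps\to m$ in measure.

By Lemmas \ref{lem:second} and \ref{lem:labels}, the flows $z_\eps$ satisfy \eqref{flux} for small $\eps$, with a constant independent of $\eps$. In the product
\[
h(m_\eps)\hat v_\eps=\frac{h(m_\eps)}{m_\eps}\;m_\eps\hat v_\eps,
\]
the first factor is bounded and converges in measure, and the second converges weakly in $L^1$. Thus \eqref{flux} passes to the limit.
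\end{proof}

\section{Existence of strict equilibria}\label{sec:strict}

The usual superposition principle produces curves that move with the mean velocity $v$. Under \eqref{flux} we can reproduce the whole distribution of velocities. The proof is in Appendix \ref{app:glue}.

\begin{proposition}\label{prop:glue}
Let $z\in\KK$ satisfy \eqref{flux} for all $h$ and $I$. There is a probability measure $\eta$ on $H^1([0,T];\T^d)$ such that $e_t\sharp\eta=m(t)$ for all $t$, and
\begin{equation}\label{occupation}
\int\!\!\int_0^T\varphi(t,\gamma(t),\dot\gamma(t))\,dt\,\eta(d\gamma)=\int_Qm\int\varphi(t,x,\hat v(t,x,r))\,\rho(dr)
\end{equation}
for every Borel function $\varphi\ge0$.
\end{proposition}

For data satisfying \eqref{data} and $P\in\PP(m_0)$, put
\[
\II(P)=\int\Big[\int L\,d\mu+\int_0^T\big(\tfrac12|w|^2-b(t,\gamma)\cdot w+V(t,\gamma)\big)dt+\psi(\gamma(T))\Big]dP+\int_QG(m^P).
\]
Define a labelled flow $z^P$ as follows. Its density is $m^P$. Its fields $\beta$ and $w$ do not depend on $r$, and are the conditional expectations under $P$ of $\int f\,d\mu_t$ and $w(t)$, given $\gamma(t)=x$. Then $z^P\in\KK$, and Jensen's inequality gives
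\begin{equation}\label{jensen}
\EE(z^P)+\int\psi\,dm_0\le\II(P).
\end{equation}

\begin{proposition}\label{prop:frozen}
The minimum of $\II$ over $\PP(m_0)$ equals $\EE_*+\int\psi\,dm_0$, and is attained by a strict plan. The flow of every minimizer of $\II$ is the common density of the minimizers of $\EE$.
\end{proposition}

\begin{proof}
Take $z=(m,\beta,w)$ from Proposition \ref{prop:flux} and $\eta$ from Proposition \ref{prop:glue}. Choose a Borel map $\mathsf u:f(U)\to U$ with $f(\mathsf u(\xi))=\xi$ and $L(\mathsf u(\xi))=\ell(\xi)$. For instance, take the lexicographically smallest minimizer. By Lemma \ref{lem:contact} and \eqref{occupation}, the control
\[
u_\gamma(t)=\mathsf u\big(\dot\gamma(t)-w(t,\gamma(t))\big)
\]
is defined for $\eta$-a.e.\ $\gamma$ and a.e.\ $t$. It satisfies $\dot\gamma=f(u_\gamma)+w(t,\gamma)$ and
\[
\int\!\!\int_0^TL(u_\gamma)\,dt\,d\eta=\int_Qm\int\ell(\beta)\,d\rho=\int_Qm\int\ell^{**}(\beta)\,d\rho.
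\]
The image $P$ of $\eta$ under $\gamma\mapsto(\gamma,dt\otimes\delta_{u_\gamma(t)})$ is thus a strict plan in $\PP(m_0)$, with $\II(P)=\EE_*+\int\psi\,dm_0$. The remaining claims follow from \eqref{jensen}.
\end{proof}

Let $\nu:[0,T]\to\PP(\T^d)$ satisfy $d_1(\nu(s),\nu(t))\le\int_s^t\omega$ for some $\omega\in L^2$. The \emph{data frozen at $\nu$} are
\[
b(t,x)=b(x,\nu(t)),\qquad V(t,x)=F(x,\nu(t))+\tfrac12|b(t,x)|^2,\qquad\psi=\Psi(\cdot,\nu(T)).
\]
By (F) they satisfy \eqref{data}. We write $\EE_\nu$ and $\II_\nu$ for the corresponding functionals. The density of any $z\in\KK$ is such a curve, with
\begin{equation}\label{speed}
\omega(t)=\int m|v|\,dx,\qquad\|\omega\|_{L^2}^2\le\int_Qm|v|^2.
\end{equation}

\begin{lemma}\label{lem:eq}
A plan $P\in\PP(m_0)$ with flow $m$ is a relaxed equilibrium if and only if it minimizes $\II_m$.
\end{lemma}

\begin{proof}
For $P'\in\PP(m_0)$ with flow $m'$,
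\begin{equation}\label{JI}
J(m,P')=\II_m(P')-\int_QG(m')+\int_Qg(m)m'.
\end{equation}
The last integral is finite, because $g(m)m'\le G(m')+mg(m)\le G(m')+CG(m)$. The functional $\II_m$ is the sum of an affine functional and the convex term $\int G$. By monotone convergence, its right derivative at $s=0$ along $P+s(P'-P)$ is $J(m,P')-J(m,P)$. A convex functional is minimal at $P$ exactly when all these derivatives are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}]
(1) Let $\mathcal M$ be the set of curves $\nu$ as above with $\nu(0)=m_0$ and $\|\omega\|_{L^2}\le M_0$. It is convex, and compact for uniform convergence in $d_1$. For $\nu\in\mathcal M$, let $\Phi(\nu)$ be the common density of the minimizers of $\EE_\nu$.

The functions $F$, $b$, $D_x\Psi$ are bounded. Comparison with a fixed element of $\KK$, together with \eqref{coercive} and \eqref{speed}, shows that $\Phi(\mathcal M)\subset\mathcal M$ when $M_0$ is large. If $\nu_n\to\nu$, the frozen data $(V,b,D\psi)$ converge uniformly. By Lemma \ref{lem:compact}, minimizers of $\EE_{\nu_n}$ converge weakly, along subsequences, to minimizers of $\EE_\nu$. Since the density is unique and $\mathcal M$ is compact, $\Phi(\nu_n)\to\Phi(\nu)$.

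Schauder's theorem gives $m=\Phi(m)$. By Proposition \ref{prop:frozen}, $\II_m$ has a strict minimizer, and its flow is $m$. By Lemma \ref{lem:eq}, this plan is an equilibrium.

(2) Let $P$ be a relaxed equilibrium with flow $m$. It minimizes $\II_m$ by Lemma \ref{lem:eq}. Proposition \ref{prop:frozen} gives a strict minimizer $P'$ with the same flow. It is an equilibrium by Lemma \ref{lem:eq}, and it has the same cost by \eqref{JI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
For $z\in\KK$ put
\[
\mathcal C(z)=\int_Q\Big[m\Big(\int\ell^{**}(\beta)\,d\rho+\tfrac12|w-b|^2\Big)+G(m)\Big]+\int_0^T\mathcal F(m(t))\,dt+\mathcal G(m(T)).
\]
As in \eqref{jensen}, $\mathcal C(z^P)\le\mathcal C(P)$. Along a minimizing sequence in $\KK$, the densities are equicontinuous in $d_1$ by \eqref{speed}. So Lemma \ref{lem:compact} and the continuity of $\mathcal F$ and $\mathcal G$ give a minimizer $z$. Let $m$ be its density.

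For $z'\in\KK$, let $z_s$ be the convex combination of $z$ and $z'$ in the variables $(m,m\beta,mw)$, with weight $s$ on $z'$. The first integral in $\mathcal C$ is convex, and $F$, $\Psi$ are linear derivatives. Hence
\[
0\le\mathcal C(z_s)-\mathcal C(z)\le s\big(\EE_m(z')-\EE_m(z)\big)+o(s).
\]
Thus $z$ minimizes $\EE_m$. Proposition \ref{prop:frozen} gives a strict plan $P$ with flow $m$ and $\II_m(P)=\EE_m(z)+\int\psi\,dm_0$. Since $P$ and $z$ have the same flow, this equality is the same as $\mathcal C(P)=\mathcal C(z)$.
\end{proof}

\section{Non-existence of strict equilibria without separability}\label{sec:counter}

We fill the complement of a Cantor set with vortices that no agent can enter. The agents in the Cantor set are then forced to rest. The pyramids below are a standard tool in non-convex variational problems; see \cite{Cel}.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
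(1) Take $f(1)=(1,0)$, $f(2)=(0,1)$ and $f(3)=(-1,-1)$. Let $\mathsf C\subset\T^2$ be compact, totally disconnected and of positive measure. Its complement is a countable union of closed dyadic squares with disjoint interiors. Cut each square along its diagonal in the direction $(1,1)$, and call the resulting open triangles $T_j$.

Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $T_j$, where $\lambda_i$ vanishes on the side parallel to $f(i)$. Let $D^\perp$ denote the gradient rotated by a right angle. Since $\sum_iD\lambda_i=0$ and $\sum_if(i)=0$, there is $\kappa_j\ne0$ with $D^\perp\lambda_i=\kappa_jf(i)$ for all $i$. Put $\vartheta_j=\kappa_j^{-1}\min_i\lambda_i$ on $T_j$, and $\vartheta_j=0$ elsewhere. This function is Lipschitz, and $D^\perp\vartheta_j=f(i)$ on the open set
\[
T_{j,i}=\{x\in T_j:\lambda_i(x)<\lambda_l(x)\text{ for all }l\ne i\}.
\]
Choose a smooth function $L(\cdot,i)\ge0$ that is positive exactly on the open set $\bigcup_j\bigcup_{l\ne i}T_{j,l}$.

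The field $v$ equal to $f(i)$ on each $T_{j,i}$, and to zero elsewhere, is the sum in $L^1$ of the fields $D^\perp\vartheta_j$. Hence it is divergence free. By (M1), there is a measure on its integral curves with flow $m\equiv1$. Give these curves the control $\delta_i$ while they are in a set $T_{j,i}$, and the uniform measure on $U$ at all other times. This defines a plan with $w=0$ and zero control cost.

Here $\II$ is the social cost, and the proof of Lemma \ref{lem:eq} is unchanged. By Jensen's inequality, $\int_QG(m)\ge TG(1)$, with equality only for $m\equiv1$. So the equilibria, which are the minimizers of $\II$, exist and are exactly the plans with $m\equiv1$, $w=0$ and zero control cost.

Suppose that one of them is strict. Since $m\equiv1$, almost every curve $\gamma$ spends zero time in the null set $\T^2\setminus(\mathsf C\cup\bigcup T_{j,i})$. At almost every time at which $\gamma(t)\in T_{j,i}$, zero cost forces $\dot\gamma=f(i)$, which is orthogonal to $D\vartheta_j$. Therefore each Lipschitz function $\vartheta_j\circ\gamma$ is constant. If $\gamma(0)\in\mathsf C$, the curve never enters any $T_j$. It then lies in $\mathsf C$ for almost all times, and so for all times. As $\mathsf C$ is totally disconnected, $\gamma$ is constant. This contradicts $\dot\gamma=f(u)\ne0$, because $m_0(\mathsf C)>0$.

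(2) Write $x=(x',x_3)\in\T^2\times\T$. With $f$ and $L$ from (1), take the dynamics
\[
\dot\gamma=\big(f(u),\ L(\gamma',u)\sin^2(\pi\gamma_3)\big)
\]
and no control cost. The plan from (1), with $\gamma_3$ constant and independently uniform, has $m\equiv1$. So the equilibria and the minimizers are exactly the plans with $m\equiv1$. For such a plan, $\gamma_3$ stays in $(0,1)$ almost surely, is nondecreasing, and has a law independent of time. It is therefore constant, and $\int L(\gamma',u)\,d\mu=0$ almost surely. A strict plan of this kind would project to a strict equilibrium in (1), which is impossible.
\end{proof}

\appendix

\section{Notations}\label{app:not}

\begin{itemize}
\item $\T^d=\R^d/\mathbb Z^d$. The set of Borel probability measures on $X$ is $\PP(X)$. The Kantorovich--Rubinstein distance is $d_1$. Measures with densities are identified with their densities.
\item $e_t(\gamma)=\gamma(t)$, $\pi_1(\gamma,\mu)=\gamma$, and $\sharp$ denotes push-forward. Spaces of curves carry the uniform topology, and $\PP_U$ carries the narrow topology.
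\item $D$ and $\dv$ act on $x$, or on the argument of a function of one vector variable. For a vector field, $(Dv)_{il}=\partial_lv_i$. The norm of a matrix is the Frobenius norm.
\item A star denotes the Legendre transform. The subscript ``loc'' refers to compact subintervals of $(0,T)$.
\end{itemize}

\section{Measure theory}\label{app:meas}

We use the following known results.

\begin{enumerate}
\item[(M1)] \emph{Superposition principle} \cite[Lemma 8.1.2, Theorem 8.2.1]{AGS}. Let $(\sigma_t)$ be a family of nonnegative measures of bounded mass on a Euclidean space. Suppose that $\partial_t\sigma_t+\dv(\mathbf v\sigma_t)=0$ on a bounded interval, where $\mathbf v$ is Borel and $\int\!\int|\mathbf v|^2d\sigma_t\,dt<\infty$. Then $(\sigma_t)$ has a narrowly continuous representative, which is the flow of time marginals of a finite measure on $H^1$ solutions of $\dot\gamma=\mathbf v(t,\gamma)$. By embedding, the same holds on the product of a torus and a Euclidean space.
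\item[(M2)] \emph{Brenier's theorem} \cite{Bre}, \cite[Corollary 5.23]{Vil}. Let $\varkappa\in\PP(\R^d)$ have a finite second moment. Exactly one coupling of $\rho$ and $\varkappa$ maximizes $\int r\cdot\xi$, and it is induced by a map. As an element of $L^2(\rho)$, this map is continuous in $\varkappa$ for the quadratic Wasserstein distance.
\item[(M3)] \emph{Gaussian Poincar\'e inequality in $L^1$} \cite{Pis}. For Lipschitz $\varphi:\R^d\to\R$, we have $\int|\varphi-\int\varphi\,d\rho|\,d\rho\le\sqrt{\pi/2}\int|D\varphi|\,d\rho$.
\item[(M4)] \emph{Convex envelopes} \cite[Chapter IX]{ET}. Let $\ell:\R^d\to[0,\infty]$ be lower semicontinuous and superlinear. If $\ell^{**}(\xi)<\infty$, then $\ell^{**}(\xi)=\int\ell\,d\pi_\xi$ for a finitely supported probability measure $\pi_\xi$ with barycenter $\xi$. By the Jankov--von Neumann theorem, $\xi\mapsto\pi_\xi$ can be chosen universally measurable.
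\end{enumerate}

\section{Proof of Proposition \ref{prop:glue}}\label{app:glue}

\emph{Step 1: decomposition into arcs.} Choose nonnegative functions $h_i\in C_c^1((0,\infty))$ and $\chi_j\in C_c^\infty(0,T)$ with $\sum_ih_i(s)=s$ and $\sum_j\chi_j=1$. Fix $i$ and $j$. On $\mathsf Y=\T^d\times\R^d$ consider the measures
\[
\sigma_t=\chi_j(t)\,h_i(m(t,x))\,dx\,\rho(dr).
\]
By \eqref{flux}, $\lambda=\partial_t\sigma+\dv_x(\hat v\sigma)$ is a finite signed measure on $(0,T)\times\mathsf Y$. Let $\lambda^+$ and $\lambda^-$ be its positive and negative parts.

We add a coordinate $\theta\in\R$, in which mass waits before it is created and departs after it is destroyed. With $\Xi_t(s,\mathsf y)=(\mathsf y,t-s)$, put
\[
\tilde\sigma_t=\sigma_t\otimes\delta_0+\Xi_t\sharp\big(\one_{\{s>t\}}\lambda^++\one_{\{s<t\}}\lambda^-\big).
\]
Consider the vector field in the variables $(x,r,\theta)$ that equals $(\hat v,0,0)$ on $\{\theta=0\}$ and $(0,0,1)$ elsewhere. Then $\tilde\sigma$ solves the continuity equation with this field. Indeed, for a test function $\zeta$, the first part of $\tilde\sigma$ contributes $-\int\zeta(s,\mathsf y,0)\,d\lambda$. The second contributes
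\[
\int\!\!\int_0^s\frac d{dt}\zeta(t,\mathsf y,t-s)\,dt\,d\lambda^++\int\!\!\int_s^T\frac d{dt}\zeta(t,\mathsf y,t-s)\,dt\,d\lambda^-=\int\zeta(s,\mathsf y,0)\,d\lambda.
\]

Apply (M1). Along each integral curve $\theta$ is nondecreasing, so $\{t:\theta(t)=0\}$ is a closed interval. On this interval $r$ is constant and $\dot x=\hat v(t,x,r)$. Keep only the $x$-component on this interval, discard the degenerate intervals, and sum over $i$ and $j$. We obtain a $\sigma$-finite measure on arcs, each defined on a subinterval of $[0,T]$, whose total occupation measure in $(t,\gamma,\dot\gamma)$ is the right side of \eqref{occupation}.

\medskip

\emph{Step 2: dyadic pieces.} Cut each arc along the maximal closed dyadic subintervals of $[0,T]$ contained in its domain. They cover the interior of the domain and have disjoint interiors. For each dyadic interval $I$, let $\Lambda_I$ be the resulting measure on $H^1(I;\T^d)$. Then, for Borel $\varphi\ge0$,
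\begin{equation}\label{pieces}
\sum_I\int\!\!\int_I\varphi(t,\gamma,\dot\gamma)\,dt\,\Lambda_I(d\gamma)=\int_Qm\int\varphi(t,x,\hat v)\,d\rho.
\end{equation}
In particular each $\Lambda_I$ has finite mass $\|\Lambda_I\|$, and $\sum_I|I|\,\|\Lambda_I\|=T$. Let $k_I=\int\!\int_I|\dot\gamma|^2dt\,d\Lambda_I$. Then $\sum_Ik_I<\infty$.

For a dyadic interval $I$ and $t\in I$, put
\[
m^I(t)=m(t)-\sum_{I'\supsetneq I}e_t\sharp\Lambda_{I'}.
\]
This is a narrowly continuous curve. By \eqref{pieces}, for a.e.\ $t\in I$ it equals the sum of $e_t\sharp\Lambda_{I'}$ over the intervals $I'\subset I$ containing $t$. Hence it is nonnegative. It solves the continuity equation on $I$, and its flux is the total flux of the measures $\Lambda_{I'}$ with $I'\subset I$. By Jensen's inequality, its kinetic energy is at most $\sum_{I'\subset I}k_{I'}$.

\medskip

\emph{Step 3: gluing.} Fix a generation $n$. For each $I$ of generation $n$, use (M1) to represent $m^I$ by a measure $\eta_I$ on curves defined on $I$. Now proceed to longer intervals. Suppose that $\eta_{I_-}$ and $\eta_{I_+}$ have been built for the two halves of $I$. Their marginals agree at the midpoint, since both are given by $m^I(t)-e_t\sharp\Lambda_I$. Concatenate them, conditionally independently given the position at the midpoint. Then add $\Lambda_I$, and mark the added curves with the interval $I$. The result is a measure $\eta_I$ with marginals $m^I(t)$.

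Record the marks by variables $\iota_I\in\{0,1\}$. On reaching $[0,T]$, we have a probability measure $\eta^n$ on pairs $(\gamma,(\iota_I)_I)$ with these properties:
\begin{enumerate}[(a)]
\item $\gamma(t)$ has law $m(t)$ for all $t$, and the mean of $\int_0^T|\dot\gamma|^2dt$ is at most $\sum_Ik_I$;
\item almost surely, the marked intervals have disjoint interiors;
\item for each $I$ of generation less than $n$, the restriction of $\eta^n$ to $\{\iota_I=1\}$ is mapped to $\Lambda_I$ by $\gamma\mapsto\gamma|_I$.
\end{enumerate}
By (a), these measures are tight on the product of $C([0,T];\T^d)$ with the compact space of marks. Let $\eta^\infty$ be a limit point. It satisfies (a) by lower semicontinuity. The sets $\{\iota_I=1\}$ are both open and closed, so it also satisfies (b), and (c) for every $I$.

Under $\eta^\infty$, the expected total length of the marked intervals is $\sum_I|I|\,\|\Lambda_I\|=T$. By (b), they therefore cover $[0,T]$ up to a null set, almost surely. Hence (c) and \eqref{pieces} give \eqref{occupation} for the law $\eta$ of $\gamma$. \qed

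\end{document}
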